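# Payoff-Monotonic Game Dynamics Always Converge in Partnership Games with Five Strategies, but Not with Six

Claude

*Autonomous unpublished manuscript*

When the payoff matrix is symmetric, every trajectory of the replicator equations converges to a point. The wider family of payoff-monotonic dynamics has the same quadratic Lyapunov function and, for this reason, has been proposed as a source of heuristics for standard quadratic programs and the maximum clique problem. In this letter, we ask whether it also inherits convergence, and we find that the answer depends on the number of strategies. With at most five strategies, every trajectory of every continuously differentiable payoff-monotonic dynamics converges, in every symmetric-matrix game. With six or more, there is a game of rank three in which suitable polynomial payoff-monotonic dynamics fail to converge from an open set of initial states. In fact, with $n\ge 6$ strategies, the population can be made to follow forever a projection of any polynomial flow in dimension $n-4$ that has a bounded, forward-invariant open set. We then turn to cliques. For the unregularized Motzkin-Straus program of a suitable graph, a smooth payoff-monotonic dynamics started at the barycenter never converges. A rational regularization parameter between 0 and 1 restores convergence, but it does not prevent a nonclique saddle from attracting an open set under some smooth member of the family.

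## 1 Introduction

A Lyapunov function forces a bounded trajectory to approach a set of stationary points, but it does not force the trajectory to select one of them. The distinction matters in quadratic programming over the simplex, where stationary points often form continua, as they do in the formulation of the maximum clique problem due to Motzkin and Straus (1965). For the replicator equations the question was settled long ago: in a partnership game, that is, a game with a symmetric payoff matrix, every trajectory converges (Akin & Hofbauer, 1982; Losert & Akin, 1983).

Pelillo and Torsello (2006) proposed replacing the replicator equations with an arbitrary *payoff-monotonic* dynamics, which is required only to rank growth rates in the same order as payoffs. Building on a theorem of Hofbauer (1995), they showed that the family shares its Lyapunov function and its asymptotically stable points with the replicator equations. They also proved that the limit of an interior trajectory, if it exists, satisfies the Karush-Kuhn-Tucker conditions. Does the limit always exist?

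To our knowledge, this has not been studied. General results on potential games concern the approach to a set of stationary points or equilibria (Sandholm, 2001; Zino, Como, & Fagnani, 2017). Convergence to a point is known for flows that make a uniformly acute angle with the gradient of an analytic function (Absil, Mahony, & Andrews, 2005), but payoff monotonicity gives no such angle near the boundary of the simplex. The classic nonconvergent examples use a nonanalytic potential (Palis & de Melo, 1982) or a method that moves one coordinate at a time (Powell, 1973). Imitative dynamics are also known to differ from the replicator equations over the survival of dominated strategies (Mertikopoulos & Viossat, 2022), but those examples rely on cyclic games.

We determine exactly the numbers of strategies for which the Losert-Akin theorem extends to the whole family. It does so for $n\le5$ (theorem 1). For $n\ge6$ it fails, even with polynomial growth rates and on an open set of initial states (theorem 2). In the counterexample, three vanishing strategies exert nearly canceling pressures on the others. The net pressure changes sign infinitely often, and the resulting oscillations add up to a drift that can be prescribed almost at will. Section 5 gives the consequences for the maximum clique problem.

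## 2 Payoff-Monotonic Dynamics in Partnership Games

Let $\Delta$ be the standard simplex of $\mathbb R^n$, and let $\sigma(x)$ denote the support of $x\in\Delta$. Throughout, $A$ is a symmetric $n\times n$ matrix, $\pi(x)=Ax$ is the vector of payoffs, and $f(x)=x'Ax$ is the mean payoff. Consider

$$\dot x_i=x_i\,g_i(x),\tag{2.1}$$

where $g$ is $C^1$ near $\Delta$ and $x'g(x)=0$ on $\Delta$. The dynamics is *payoff-monotonic* if, on all of $\Delta$,

$$g_i(x)>g_j(x)\iff\pi_i(x)>\pi_j(x).\tag{2.2}$$

We call it polynomial if $g$ is. Any vector satisfying equation 2.2 at $x$ is said to be *ordered like the payoffs* there. If a $C^1$ function $\hat g$ is ordered like the payoffs on $\Delta$, then subtracting $x'\hat g$ from each component yields a payoff-monotonic dynamics.

By the symmetry of $A$,

$$\dot f=\sum_{i,j}x_ix_j(g_i-g_j)(\pi_i-\pi_j),\tag{2.3}$$

and every term is nonnegative. Hence $f$ increases strictly along nonconstant trajectories. The limit set $\Omega$ of a trajectory is connected and consists of stationary points, that is, states whose supported strategies all earn the same payoff.

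**Proposition 1.** *For every payoff-monotonic dynamics there is a constant $C$ such that $|g_i-g_j|\le C|\pi_i-\pi_j|$ on $\Delta$, for all $i,j$.*

**Proof.** The Lipschitz function $g_i-g_j$ vanishes on the polytope $\{x\in\Delta:\pi_i=\pi_j\}$. If this polytope is nonempty, the distance to it from $x\in\Delta$ is at most a constant times $|\pi_i(x)-\pi_j(x)|$ (Hoffman, 1952). If it is empty, $|\pi_i-\pi_j|$ is bounded away from zero. ∎

If the reverse inequality also holds, a standard argument applies (see Absil et al., 2005). This covers the imitation dynamics $g_i=\phi(\pi_i)-\sum_jx_j\phi(\pi_j)$ with $\phi'>0$, and hence the linear and exponential models used by Pelillo and Torsello.

**Proposition 2.** *If a payoff-monotonic dynamics satisfies $|g_i-g_j|\ge c|\pi_i-\pi_j|$ on $\Delta$ for some $c>0$ and all $i,j$, then all its trajectories converge.*

**Proof.** Put $u_i=\sqrt{x_i}$. Then $f$ is analytic on the unit sphere, and its gradient has norm $4\,\mathrm{Var}_x(\pi)^{1/2}$. Thus $\dot f\ge c'|\nabla f|^2$ and, by proposition 1, $|\dot u|\le C|\nabla f|$. Let $f^*$ be the limit of $f$. The inequality of Łojasiewicz (1963) gives $(f^*-f)^\theta\le C|\nabla f|$ for some $\theta<1$ and all large $t$. So $|\dot u|\le-C\frac{d}{dt}(f^*-f)^{1-\theta}$, and $u$ has finite length. ∎

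## 3 Convergence with at Most Five Strategies

We need two auxiliary results, proved in the appendix. We also use the fact that every quadratic form satisfies $|F|\le C|\nabla F|^2$, as one sees by diagonalizing it.

**Lemma 1.** *Let $F$ be a quadratic form on $\mathbb R^k$, $k\ge0$, and let $\delta>0$. There is a Lipschitz function $\Theta(\eta,m)$ on $\mathbb R^k\times[0,\infty)$, zero at the origin and smooth elsewhere, such that for $(\eta,m)\ne0$, $v\in\mathbb R^k$, and $u\in\mathbb R$,*

$$\nabla_\eta\Theta\cdot v+u=\mu\,\big(\nabla F(\eta)\cdot v+mu+E\big),\qquad |E|\le\delta|\eta|(|v|+|u|),$$

*where $\mu\ge c/(|\eta|+m)$ for a constant $c>0$.*

**Lemma 2.** *For a symmetric $2\times2$ matrix $R$, there is a constant $C$ such that $X'RX\ge-C|(RX)_-|^2$ for all $X\ge0$, where the subscript denotes the negative part.*

**Theorem 1.** *A trajectory of a payoff-monotonic dynamics with symmetric payoff matrix converges in each of the following cases:*

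*a. $n\le5$.*

*b. It has a limit point $z$ at which at most one strategy outside $\sigma(z)$ earns the payoff $f(z)$.*

**Proof.** *Step 1: Localization.* Since faces are invariant, we may assume that the trajectory is interior and nonconstant. Adding a constant to the entries of $A$, we may also assume that $f(x(t))$ increases to 0. Suppose that $\Omega$ is not a point.

For $z\in\Omega$, partition the strategies into the *residents* $S=\sigma(z)$, the *tied* strategies $T=\{j\notin S:\pi_j(z)=0\}$, and the remainder $N$. Choose $z$ to minimize $|T|$. Under a small perturbation of $z$, the set $S$ can only grow and $S\cup T$ can only shrink. By minimality, the partition is the same at all nearby points of $\Omega$. These points therefore lie in the affine space

$$L=\Big\{y\in\mathbb R^S:\ \sum_iy_i=1,\ (Ay)_j=0\text{ for all }j\in S\cup T\Big\},$$

where vectors are padded with zeros. Also, $g_j(z)\ne0$ for $j\in N$, because $g_i(z)=0$ for $i\in S$.

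Fix a closed ball $B$ around $z$, so small that $\Omega\cap B\subseteq L$ and $\Omega\not\subseteq B$, and that $x_i$ ($i\in S$) and $|g_j|$ ($j\in N$) are bounded away from zero on $B\cap\Delta$. For every $\varepsilon>0$, there is a compact time interval $I$ during which $x$ stays in $B$ and within $\varepsilon$ of $L$, starting within $\varepsilon$ of $z$ and ending on $\partial B$. In particular, $\dim L\ge1$.

From now on $\varepsilon$ is small, integrals and total variations (var) are taken over $I$, and $c,C$ denote positive constants independent of $\varepsilon$ and $I$. Put

$$X=\frac{x}{\sum_{i\in S}x_i},\qquad y=X_S,\qquad\Pi=AX,\qquad\nu=\sum_{j\in N}X_j,$$

$$\lambda=\max_Sg_i-\min_Sg_i,\qquad H=\max_S\Pi_i-\min_S\Pi_i,\qquad\ell=\int\lambda .$$

Since $|\dot y|\le C\lambda$, the passage from $z$ to $\partial B$ requires $\ell\ge c$. We obtain a contradiction by proving

$$\ell\le C(\sqrt\varepsilon+\varepsilon\ell).\tag{3.1}$$

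*Step 2: Basic estimates.* The covariance formula behind equation 2.3, together with proposition 1, gives

$$\Pi_S\cdot\dot y\ge cH\lambda,\qquad\lambda\le CH.\tag{3.2}$$

For $j\in N$, the function $x_j$ is monotone, at most $\varepsilon$, and satisfies $|\dot x_j|\ge cx_j$. Moreover, $-C\varepsilon\le f<0$. Hence

$$\int\sqrt\nu\le C\sqrt\varepsilon,\qquad\int\frac{\dot f}{\sqrt{|f|}}\le C\sqrt\varepsilon.\tag{3.3}$$

Let $V$ be the space of vectors in $\mathbb R^S$ with zero sum. On $V$, define $Q(v,w)=v'Aw$ and $b_j(v)=(Av)_j$ for $j\in T$. Let $K$ be the kernel of $Q$. The direction space $L_0$ of $L$ lies in $K$, and every $b_j$ vanishes on it. For $v\in V$,

$$\Pi_S\cdot v=Q(y-z,v)+\sum_{j\in T}X_jb_j(v)+O(\nu|v|),\tag{3.4}$$

and $H$ is comparable to the norm of this functional on $V$. Up to $O(\nu)$, the quantity $X'AX$ is a quadratic form in $(y-z,X_T)$. Half its gradient consists, up to $O(\nu)$, of this functional and the numbers $\Pi_j$, $j\in T$. Therefore

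$$|f|\le C\Big(H^2+\sum_{j\in T}\Pi_j^2+\nu\Big).\tag{3.5}$$

For $j\in T$, put $d_j=\Pi_j-y\cdot\Pi_S$. If $y^*$ is the point of $L$ nearest to $y$, then $y^*\cdot\Pi_S=X'Ay^*=O(\nu)$. Next, let $\hat g_j$ be the point of $[\min_Sg_i,\max_Sg_i]$ nearest to $g_j$, and put $u_j=X_j(g_j-\hat g_j)$. Then

$$d_j=\Pi_j+O(\varepsilon H+\nu),\qquad\dot X_j=u_j+O(\varepsilon\lambda).\tag{3.6}$$

If $u_j\ne0$, strategy $j$ earns more than every resident or less than every resident. In that case $u_jd_j>0$, $|d_j|\ge cH$, and, by proposition 1, $|u_j|\le C|d_j|$. Keeping only the pairs in $S\times T$ in equation 2.3, we get

$$\dot f\ge c\sum_{j\in T}|u_jd_j|.\tag{3.7}$$

*Step 3: The motion of the residents.* We claim that if $|T|\le1$, or if every $b_j$ vanishes on $K$, then

$$\ell\le C\Big(\sqrt\varepsilon+\sum_{j\in T}\operatorname{var}X_j\Big).\tag{3.8}$$

If every $b_j$ vanishes on $K$, write $b_j=Q(e_j,\cdot)$ with $e_j\in V$. Let $\eta$ be the class of $y-z+\sum_jX_je_j$ in $V/K$, and put $m=0$, $b=0$. Otherwise $T=\{j\}$; let $\eta$ be the class of $y-z$, and put $m=X_j$, $b=b_j$. In both cases put $w=b(y-z)$.

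Then $\eta$, $m$, and $w$ are $O(\varepsilon)$. The main part of equation 3.4 is $Q(\eta,\cdot)+mb$, whose norm is comparable to $|\eta|+m$.

Let $M$ be a large constant. When $|\eta|+m>M\nu$, equation 3.2 gives

$$Q(\eta,\dot y)+m\dot w\ge c(|\eta|+m)\lambda.$$

Lemma 1, with $F(\eta)=Q(\eta,\eta)/2$ and $\delta$ small, then yields

$$\frac d{dt}\big(\Theta(\eta,m)+w\big)\ge c\lambda-C\Big(\nu+\sum_{j\in T}|\dot X_j|\Big).$$

At the other times $\lambda\le CH\le C\nu$, and the same inequality holds almost everywhere because $\Theta$ is Lipschitz. Integration proves equation 3.8.

*Step 4: Two residents, or at most one tied strategy.* If $L_0=V$, then $H\le C\nu$, and equation 3.1 follows at once. This covers $|S|=2$, and $|S|=1$ is excluded by $\dim L\ge1$. If $T$ is empty, equation 3.8 suffices.

Suppose $T=\{j\}$. When $u_j\ne0$, equations 3.5 and 3.6 give $|f|\le C(d_j^2+\nu)$. If $d_j^2\ge\nu$, then $\dot f\ge c|u_j|\sqrt{|f|}$. Otherwise $|u_j|\le C\sqrt\nu$. By equation 3.3, $\int|u_j|\le C\sqrt\varepsilon$, and equations 3.6 and 3.8 give equation 3.1. This proves part b.

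*Step 5: Three residents and two tied strategies.* For $n\le5$, only the case $|S|=3$, $|T|=2$, $N=\emptyset$, $\dim L_0=1$ remains. Label the tied strategies 1 and 2, and put $(p,q)=(X_1,X_2)$.

Choose a linear functional on $V$ with kernel $L_0$, and let $s=O(\varepsilon)$ be its value at $y-z$. There are constants $\gamma,\beta_1,\beta_2$ such that

$$(1+p+q)^2f=\gamma s^2+2s(\beta_1p+\beta_2q)+X_T'A_{TT}X_T,\qquad\Pi_j=\beta_js+(A_{TT}X_T)_j.$$

Put $h=\gamma s+\beta_1p+\beta_2q$. By equations 3.2 and 3.4, $H$ is comparable to $|h|$, $\lambda=0$ when $h=0$, and

$$c\lambda\le\operatorname{sgn}(h)\,\dot s\le C\lambda.\tag{3.9}$$

*Case $\gamma=0$.* If $\beta_1\beta_2\ge0$, then $s$ is monotone and $\ell\le C\varepsilon$. So assume $\beta_1>0>\beta_2$.

At the zeros of $h$, we have $q=\kappa p$ for a fixed $\kappa>0$. There, $f$ is a fixed multiple of $p^2/(1+(1+\kappa)p)^2$. Since $f$ is negative and increasing, $p$ decreases along these zeros. At these zeros we also have $\Pi_1-\Pi_2=(\beta_1-\beta_2)s+\kappa'p$, with $\kappa'$ fixed.

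Suppose that $h>0$ between two zeros $t_1<t_2$. The derivative $g_1-g_2$ of $\log(p/q)$ is nonnegative at $t_1$ and nonpositive at $t_2$. The same is then true of $\Pi_1-\Pi_2$, so

$$0\le(\beta_1-\beta_2)\big(s(t_2)-s(t_1)\big)\le|\kappa'|\big(p(t_1)-p(t_2)\big).$$

The symmetric estimate holds if $h<0$. These bounds sum to $O(\varepsilon)$. Before the first zero and after the last, $s$ is monotone. Equation 3.9 now gives $\ell\le C\varepsilon$.

*Case $\gamma\ne0$.* Here $K=L_0$, so equation 3.8 applies. Call a quantity *small* if it is at most $C(\sqrt\varepsilon+\varepsilon\ell)$. It suffices to show that $\operatorname{var}p$ and $\operatorname{var}q$ are small.

With $R=(r_{ij})=A_{TT}-\beta\beta'/\gamma$, we have

$$(1+p+q)^2f=h^2/\gamma+X_T'RX_T,\qquad\Pi_j=\beta_jh/\gamma+(RX_T)_j.$$

Since $f<0$, lemma 2 gives $\sqrt{|f|}\le CD$, where $D=|h|+(\Pi_1)_-+(\Pi_2)_-$. If $u_j\ne0$, then $\Pi_j=d_j(1+O(\varepsilon))$, so $u_j\Pi_j>0$ and $|\Pi_j|\ge c|h|$. We claim that

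$$\dot f\ge c|u_1|D\quad\text{whenever }u_1<0\text{ and either }p\le q\text{ or }r_{11}\ne0.\tag{3.10}$$

If $\Pi_2\ge\Pi_1$, then $D\le C|\Pi_1|$, and equation 3.7 applies. Otherwise $g_2<g_1<\min_Sg_i$, so $|u_2|/q\ge|u_1|/p$ and $D\le C|\Pi_2|$. This proves the claim when $q\ge\vartheta p$, for any fixed $\vartheta\in(0,1)$. When $q<\vartheta p$, we have $r_{11}\ne0$. For $\vartheta$ sufficiently small, it follows that $p\le C|(RX_T)_1|\le C|\Pi_1|$, and again $D\le C(|h|+p)\le C|\Pi_1|$. The claim also holds with the two strategies interchanged.

The variation of a function with values in $[0,C\varepsilon]$ is at most twice its downward variation plus $C\varepsilon$. Equations 3.3, 3.6, and 3.10 therefore show that $\operatorname{var}\min(p,q)$ is small, and that $\operatorname{var}X_j$ is small if $r_{jj}\ne0$. This finishes the proof if $r_{11}r_{22}\ne0$.

If $r_{11}=0\ne r_{22}$, put $(X_+,X_-)=(p,q)$, and proceed symmetrically if $r_{22}=0\ne r_{11}$. If both vanish, put $X_+=\max(p,q)$ and $X_-=\min(p,q)$. In each case $\operatorname{var}X_-$ is small. Let $j=j(t)$ be the strategy represented by $X_+$. Then $\Pi_j=\beta_jh/\gamma+r_{12}X_-$.

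Apply lemma 1 with $\eta=h$, $F=h^2/(2\gamma)$, and $m=|r_{12}|X_-$, taking

$$v=\gamma\dot s+\beta_ju_j,\qquad u=\operatorname{sgn}(r_{12})\,u_j.$$

We have

$$\nabla F\cdot v+mu=h\dot s+\Pi_ju_j\ge c|h|\lambda+c(|h|+m)|u_j|.$$

For $\delta$ small, the error $E$ is at most half the right-hand side. Since $\dot h=v+O(|\dot X_-|+\varepsilon\lambda)$, we obtain, almost everywhere,

$$\frac d{dt}\big(\Theta(h,m)+\operatorname{sgn}(r_{12})X_+\big)\ge c|u_j|-C\big(|\dot X_-|+\varepsilon\lambda\big).$$

This also holds where $h=m=0$, because there $u_j=\lambda=0$ and the left-hand side vanishes almost everywhere. Hence $\int|u_j|$ and $\operatorname{var}X_+$ are small, and so is $\operatorname{var}p+\operatorname{var}q=\operatorname{var}X_++\operatorname{var}X_-$. ∎

## 4 Nonconvergence with Six or More Strategies

Let $n\ge6$ and $k=n-3$. We call the first $k$ strategies residents and label the last three $p,q,w$. Let $c_1>\dots>c_k$ be equally spaced from $1$ to $-1$, and put

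$$c=(c_1,\dots,c_k,0,0,0)',\quad b=(0,\dots,0,1,-1,1)',\quad a=(0,\dots,0,1,2,3)',$$

$$A=cb'+bc'-aa'.\tag{4.1}$$

**Theorem 2.** *Let $n\ge6$, and let $A$ be given by equation 4.1. Let $U$ be a polynomial vector field on $\mathbb R^{n-4}$ with flow $\varphi$, and let $O$ be a nonempty, bounded, forward-invariant open set. Then there are a polynomial payoff-monotonic dynamics, a nonempty open set $W\subset\operatorname{int}(\Delta)$, and an affine map $P:\mathbb R^{n-4}\to\mathbb R^n$ with the following properties. The map $P$ ignores the last coordinate and is injective in the others. Every trajectory starting in $W$ satisfies*

$$x(t)-P\varphi_{\theta(t)}(\zeta^*)\to0$$

*for some $\zeta^*\in O$ and some continuous, nondecreasing, unbounded function $\theta$.*

**Proof.** *Step 1: Coordinates.* Let $L=\{y\in\mathbb R^k:\sum_iy_i=1,\ \sum_ic_iy_i=0\}$. Identify $\mathbb R^{n-5}\times\mathbb R$ affinely with $L\times\mathbb R$, factor by factor, so that all coordinates are positive on the closure of $O$. Put $P(y,\rho)=(y,0,0,0)$.

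By composing with an affine projection onto $L$, extend $U=(U_1,\dots,U_k,U_\rho)$ to a polynomial in $(y,\rho)\in\mathbb R^k\times\mathbb R$. It satisfies $\sum_iU_i=\sum_ic_iU_i=0$.

Choose $\varepsilon_1>0$ so that the closed $2\varepsilon_1$-neighborhood of $O$ lies in the positive orthant. When we use the flow $\varphi$ on $L\times\mathbb R$, we cut off $U$ smoothly outside this neighborhood, so that it has a global Lipschitz constant $\Lambda$. This does not change forward orbits in $O$.

For $x>0$, write $x=Y(y,p,q,w)$, where $Y$ is the total mass of the residents, and put

$$s=\sum_ic_iy_i,\qquad h=p-q+w,\qquad r=p+2q+3w,\qquad v=\sum_iy_i(c_i-s)^2.$$

The payoffs, divided by $Y$, are $c_ih$ for the residents, and $s-r$, $-s-2r$, $s-3r$ for the other three strategies. Introduce the rescaled variables

$$\xi=s/q^2,\qquad\eta=h/q^4,\qquad\rho=w/q^2,\qquad R=\xi^2+\eta^2.$$

*Step 2: Rational growth rates.* Put

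$$\chi=\frac{\delta\rho\prod_iy_i}{(1+\rho^2+R)^m},\qquad\beta=\frac{\chi^2\eta^2U_\rho}{\rho},\qquad\tilde\beta=\frac{\chi v\,\big(-\xi+\eta(1-R)\big)}{\rho}-\beta,$$

and define

$$\Gamma_i=\chi\eta(c_i-s)+\frac{\chi^2\eta^2U_i}{y_i},\qquad\Gamma_p=-3+\frac wq(3+\tilde\beta),\qquad\Gamma_q=-3,\qquad\Gamma_w=-6+\beta.\tag{4.2}$$

Choose the integer $m$ large and then $\delta>0$ small. For all $x>0$, we can then ensure that $|\Gamma_i|$ ($i\le k$), $|\beta|$, $|\tilde\beta|$, and $\Lambda\chi^2\eta^2$ are at most 1, and that $\chi|\eta U_i|/y_i<(c_1-c_2)/2$. The last inequality gives $\Gamma_i-\Gamma_j$ the sign of $(c_i-c_j)h$ for any two residents.

Consider the polynomial $M(x)=16\big((c'x)^2+(b'x)^2+x_w^2\big)$ and the open cone

$$\mathcal G=\{x>0:M(x)<x_q^2\}.$$

On $\mathcal G$, the numbers $|s|$, $|h|$, and $w$ are less than $q/4$, while $r>2q$. Thus both the payoffs and the rates 4.2 place all residents above $p$, $p$ above $q$, and $q$ above $w$. So $\Gamma$ is ordered like the payoffs on $\mathcal G$.

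*Step 3: The trajectories.* Let $\mathcal R$ be the set of interior states with

$$q\le q_1,\qquad|R-1|\le\tfrac12,\qquad\operatorname{dist}\big((y,\rho),O\big)\le\varepsilon_1.$$

For small $q_1$, we have $\mathcal R\subset\mathcal G$. On $\mathcal R$, the functions $\chi$ and $v$ lie between positive constants.

Consider any dynamics whose growth rates on $\mathcal R$ are a continuous positive multiple of $\Gamma+O(q^4)$, up to a term common to all strategies. A change of time removes the multiple. Since $\sum_iy_i\Gamma_i=0$, the logarithmic derivatives of $y_i,p,q,w$ are then the corresponding rates 4.2, up to $O(q^4)$. Hence

$$\dot q=-3q+O(q^5),\qquad\dot s=\chi v\eta+O(q^4),\qquad\dot\rho=\chi^2\eta^2U_\rho+O(q^4).$$

Also, since $p/q=1+O(q)$,

$$\dot h=-3h+w\Big(\frac pq(3+\tilde\beta)-3+\beta\Big)+O(q^5)=q^2\chi v\big(-\xi+\eta(1-R)\big)+O(q^3).$$

In the fast time given by $d\tau=\chi vq^{-2}dt$, these equations become

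$$\frac{d\xi}{d\tau}=\eta+O(q),\qquad\frac{d\eta}{d\tau}=-\xi+\eta(1-R)+O(q).$$

Consequently,

$$\frac{dR}{d\tau}=2\eta^2(1-R)+O(q),\qquad\frac{d(\xi\eta)}{d\tau}=2\eta^2-1+O(|R-1|+q).\tag{4.3}$$

The function $Z=(R-1)e^{\xi\eta}$ therefore satisfies $dZ/d\tau=-Z+O(Z^2+q)$.

Choose $z_0$ small and then $q_0$ small. Suppose that initially $|Z|<z_0$ and $q<q_0$. As long as the trajectory remains in $\mathcal R$, we have $|Z|<z_0$, hence $|R-1|<1/2$, and $q$ decreases with $q(t)\le q_0e^{-2t}$.

To isolate the slow motion, put

$$\bar y_i=y_i-\frac{s\,y_i(c_i-s)}{v},\qquad\zeta=(\bar y,\rho),\qquad\theta(t)=\int_0^t\chi^2\eta^2\,dt'.$$

Then $\bar y\in L$ and $\bar y=y+O(q^2)$. On differentiating $\bar y$, the term $\chi\eta y_i(c_i-s)$ of $\dot y_i$ cancels against the term containing $\dot s$. This leaves

$$\dot\zeta=\dot\theta\,U(\zeta)+O(q^2).$$

We now use a shadowing argument in the manner of Benaïm and Hirsch (1996). Suppose that the trajectory stays in $\mathcal R$ until time $t_1$, and put $\zeta^{t_1}=\varphi_{-\theta(t_1)}(\zeta(t_1))$. Differentiate $\varphi_{\theta(t)-\theta(t')}(\zeta(t'))$ with respect to $t'$, and use $\Lambda\dot\theta\le1$. For $t\le t_1$, this gives

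$$\big|\zeta(t)-\varphi_{\theta(t)}(\zeta^{t_1})\big|\le C\int_t^{t_1}e^{t'-t}q(t')^2\,dt'\le Cq_0^2e^{-4t}.\tag{4.4}$$

Let $O_0$ be a nonempty open set whose closure lies in $O$. Let $W$ consist of the interior points of $\mathcal R$ with $q<q_0$, $|Z|<z_0$, and $\zeta\in O_0$. It is nonempty, as one sees by taking $\xi=0$ and $\eta=1$.

If $q_0$ is small and the trajectory starts in $W$, equation 4.4 at $t=0$ places $\zeta^{t_1}$ in a fixed compact subset of $O$. By forward invariance, $(y,\rho)$ then stays within $Cq_0^2$ of $O$. So the trajectory never leaves $\mathcal R$. Letting $t_1\to\infty$ along a subsequence, we obtain $\zeta^*\in O$ with $\zeta(t)-\varphi_{\theta(t)}(\zeta^*)\to0$. Moreover, $x-P\zeta\to0$.

It remains to see that $\theta$ is unbounded. By equation 4.3, $2\eta^2\ge\frac12+d(\xi\eta)/d\tau$. Multiply by $q^2$ and integrate by parts, using the monotonicity of $q$. This gives

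$$2\int\eta^2q^2\,d\tau\ge\tfrac12\int q^2\,d\tau-C.$$

Since $q^2d\tau=\chi v\,dt$, it follows that $\int\eta^2dt$ diverges, and so does $\theta$.

*Step 4: A polynomial dynamics on the whole simplex.* Let $D_1$ be a high power of the polynomial $Y\,x_q^8(1+\rho^2+R)\prod_jx_j$. Then every $D_1\Gamma_j$ is a polynomial, and $D_1(\Gamma_i-\Gamma_j)$ is divisible by $b'x$ when $i,j$ are residents.

Let $D_2$ be the product of $(\pi_i-\pi_j)^2$ over all pairs of distinct strategies that are not both residents, and put $D=D_1D_2$. For every pair,

$$D(\Gamma_i-\Gamma_j)=(\pi_i-\pi_j)\,k_{ij},$$

where $k_{ij}$ is a polynomial. By step 2 and continuity, $k_{ij}\ge0$ at all points of $\Delta$ where $M<x_q^2$.

Choose $C_0$ larger than all $|k_{ij}|$ on $\Delta$. For a positive integer $l$, put

$$\hat g=x_q^{2l}D\,\Gamma+\big(C_0M^l+x_q^{4l}\big)\,\pi.$$

Then $\hat g_i-\hat g_j$ equals $\pi_i-\pi_j$ times

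$$x_q^{2l}k_{ij}+C_0M^l+x_q^{4l}.$$

This factor is positive if $M<x_q^2$. It is also positive if $M\ge x_q^2$, unless $M=x_q=0$. In that last case $a'x=b'x=c'x=0$, and all payoffs are equal. Hence $\hat g$ is ordered like the payoffs on all of $\Delta$, and it defines a polynomial payoff-monotonic dynamics.

On $\mathcal R$, we have $M/x_q^2=O(q^2)$, and $D$ is bounded below by a constant times a fixed power of $q$. For large $l$, therefore, $\hat g=x_q^{2l}D\,(\Gamma+O(q^4))$ on $\mathcal R$, and step 3 applies. ∎

**Corollary 1.** *All trajectories of all payoff-monotonic dynamics converge, for all symmetric $n\times n$ payoff matrices, if and only if $n\le5$. The same is true if only polynomial dynamics are allowed.*

**Proof.** Theorem 1 covers $n\le5$. For $n\ge6$, apply theorem 2 to the rotation of the first two coordinates, with $O$ an annulus times a box. Each limit set obtained is a nondegenerate segment if $n=6$, and an ellipse if $n\ge7$. ∎

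With $n=8$, we may take $U$ to be the Lorenz field with an idle fourth coordinate. The population then tracks Lorenz orbits forever while its mean payoff strictly increases. This is consistent with the Lyapunov property: the limit sets consist of stationary points, and the motion along them becomes ever slower.

## 5 Consequences for the Maximum Clique Problem

Let $A_G$ be the adjacency matrix of a graph $G$, and take $A_G+\alpha I$ as the payoff matrix. The value $\alpha=0$ gives the Motzkin-Straus program. For $0<\alpha<1$, local solutions correspond to maximal cliques (Bomze, 1997; Pelillo & Torsello, 2006).

**Proposition 3.** *If $\alpha\in(0,1)$ is rational, every trajectory of every payoff-monotonic dynamics for $A_G+\alpha I$ converges.*

**Proof.** Since $-\alpha$ is not an algebraic integer, all principal submatrices of $A_G+\alpha I$ are nonsingular. Each support thus carries at most one stationary point, and the connected set $\Omega$ is a point. ∎

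The next two results use a common extension lemma.

**Lemma 3.** *Let $\Gamma$ be smooth on an open set $\mathcal O\subseteq\mathbb R^n$ and ordered like the payoffs on $\mathcal O\cap\Delta$. Let $\mathcal K\subseteq\Delta$ be compact, and suppose that all payoffs are equal at each point of $\mathcal K\setminus\mathcal O$. Then some $C^\infty$ payoff-monotonic dynamics has growth rates $\psi\,(\Gamma_i-x'\Gamma)$ on $\mathcal K\cap\mathcal O$, with $\psi>0$.*

**Proof.** Choose a smooth $\psi\ge0$, positive exactly on $\mathcal O$, such that $\psi\Gamma$ extends smoothly by zero. A countable sum of bump functions with sufficiently small coefficients will do. Choose a smooth $\psi_0\ge0$ that vanishes exactly on $\mathcal K$. Then $\psi\Gamma+\psi_0\pi$ is ordered like the payoffs on $\Delta$. ∎

**Theorem 3.** *There are a graph $G$ and a $C^\infty$ payoff-monotonic dynamics for $A_G$ whose trajectory from the barycenter does not converge.*

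**Proof.** Take $n=6$ and the rotation used in corollary 1. By step 3 of the proof of theorem 2, the rates 4.2 themselves produce a nonconvergent orbit in $\mathcal G$ from some rational point $x^0$.

The numbers $\tilde a_{ij}=(10+a_{ij})/20$ are multiples of $1/20$ in $(0,1)$. Take six cells of vertices whose sizes $n_j$ are multiples of 20 and proportional to $x^0_j$. Place regular graphs within the cells and biregular graphs between them, so that each vertex of cell $i$ has $\tilde a_{ij}n_j$ neighbors in cell $j$.

For a state $x$ of this graph, let $\bar x$ be the vector of cell masses. The barycenter has $\bar x=x^0$. If $x$ is constant on cells, a vertex $v$ of cell $j$ satisfies $20(A_Gx)_v-10=\pi_j(\bar x)$.

We next construct a smooth function $\Phi(u;\bar x)$ on $\mathbb R\times\mathcal G$ such that

$$\partial_u\Phi>0,\qquad\Phi(\pi_j(\bar x);\bar x)=\Gamma_j(\bar x)\quad\text{for all }j.$$

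Near a point with $h\ne0$, this is increasing interpolation through six distinct nodes. Near a point with $h=0$, the three resident nodes merge at 0. However, $\Gamma_1-\Gamma_3$ is divisible by $h$, and $\Gamma_1-2\Gamma_2+\Gamma_3$ is divisible by $h^2$. So the parabola through the resident data has smooth coefficients, and its slope at 0 is $\chi/(Yq^4)>0$ when $h=0$. We use this parabola for $u$ near 0. A partition of unity in $\bar x$ joins the local solutions.

The rates $\Phi(20(A_Gx)_v-10;\bar x)$ are ordered like the payoffs of $G$ whenever $\bar x\in\mathcal G$. Lift the orbit of $x^0$ to states that are constant on cells, and let $\mathcal K$ be its closure. At its limit points, all payoffs equal $1/2$. Lemma 3 gives a dynamics that traverses the lifted orbit, which starts at the barycenter. ∎

Pelillo and Torsello (2006, section 5) also state informally that, for $0<\alpha<1$, any payoff-monotonic dynamics reaches a maximal clique with probability one. This too requires an assumption beyond equation 2.2.

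**Proposition 4.** *Let $G$ be the 5-cycle and $0\le\alpha<1$. The barycenter $z$ is not a local solution, yet it attracts an open subset of $\Delta$ under some $C^\infty$ payoff-monotonic dynamics for $A_G+\alpha I$.*

**Proof.** The eigenvalue $2\cos(2\pi/5)+\alpha$ is positive, so $z$ is not a local solution. For a generic phase $\vartheta$, the vector $v_j=\cos(4\pi j/5+\vartheta)$ has distinct entries and zero sum, and its eigenvalue $2\cos(4\pi/5)+\alpha$ is negative. Hence the open set

$$\mathcal O=\{x>0:(x_i-x_j)(\pi_i-\pi_j)<0\text{ for all }i\ne j\}$$

contains $z+tv$ for small $t>0$. On $\mathcal O$, the rates $\Gamma_i=1/x_i$ are ordered like the payoffs.

Let $\mathcal K$ be the convex hull of $z$ and a closed ball of $\Delta$ contained in $\mathcal O$. Then $\mathcal K\setminus\mathcal O=\{z\}$. By lemma 3, some payoff-monotonic dynamics reads $\dot x=5\psi(x)(z-x)$ on $\mathcal K\setminus\{z\}$, with $\psi>0$. All of $\mathcal K$ is attracted to $z$. ∎

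## 6 Conclusions

We have shown that ranking growth rates by payoffs guarantees convergence in all partnership games precisely when there are at most five strategies. Beyond that number, a polynomial dynamics can follow a prescribed flow along a continuum of equilibria. Such behavior needs degeneracy in both the game and the dynamics: every limit point must have at least two extinct strategies earning the mean payoff, and the lower bound in proposition 2 must fail. The linear and exponential models used in clique heuristics are therefore safe in continuous time.

We have not decided whether an imitation dynamics whose function $\phi$ is strictly increasing, but has a vanishing derivative somewhere, can fail to converge when $n\ge6$.

## Appendix: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For $0<\epsilon\le1$, put

$$D=\big(m^4+\epsilon^4F^2+\epsilon^6|\eta|^4\big)^{1/4},\qquad\Theta=F/D,\qquad J=D^4-\tfrac12\epsilon^4F^2.$$

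The function $\Theta$ is homogeneous of degree one and smooth away from the origin, so it is Lipschitz. Differentiation gives

$$\nabla_\eta\Theta\cdot v=\frac{J\,\nabla F\cdot v-\epsilon^6F|\eta|^2\,\eta\cdot v}{D^5}.$$

Put $\mu=J/D^5$. Since $J\ge D^4/2$, we have $\mu\ge1/(2D)\ge c/(|\eta|+m)$. The required identity holds with

$$E=\Big(\frac1\mu-m\Big)u-\frac{\epsilon^6F|\eta|^2\,\eta\cdot v}{J}.$$

Since $J\ge\sqrt2\,\epsilon^5|F||\eta|^2$, the last term is at most $\epsilon|\eta||v|$ in absolute value. Since $D\ge\epsilon|F|^{1/2}$,

$$0\le\frac1\mu-m\le(D-m)+\frac{\epsilon^4F^2}{D^3}\le C\epsilon|\eta|,$$

where $C$ depends only on $F$. It suffices to take $\epsilon$ small. ∎

**Proof of Lemma 2.** Write $X=(p,q)$ and $v=RX$. If $v\ge0$, then $X'RX\ge0$. If $v\le0$, use $|X'RX|\le C|v|^2$. By symmetry, it remains to consider $v_1<0<v_2$.

If $r_{11}=0$, then $v_1=r_{12}q$ gives $r_{12}<0$ and $q\le C|v_1|$. The inequality $v_2>0$ then gives $p\le Cq$, and the bound follows.

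If $r_{11}\ne0$, put $\kappa=\det R/r_{11}$. Then

$$X'RX=\frac{v_1^2}{r_{11}}+\kappa q^2,\qquad\kappa q=v_2-\frac{r_{12}}{r_{11}}v_1\ge-C|v_1|.$$

Either $\kappa\ge0$, or else $q\le C|v_1|$. In both cases $X'RX\ge-Cv_1^2$. ∎

## References

Absil, P.-A., Mahony, R., & Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, *16*, 531–547.

Akin, E., & Hofbauer, J. (1982). Recurrence of the unfit. *Math. Biosci.*, *61*, 51–62.

Benaïm, M., & Hirsch, M. W. (1996). Asymptotic pseudotrajectories and chain recurrent flows, with applications. *J. Dynam. Differential Equations*, *8*, 141–176.

Bomze, I. M. (1997). Evolution towards the maximum clique. *J. Global Optim.*, *10*, 143–164.

Hofbauer, J. (1995). *Imitation dynamics for games*. Unpublished manuscript, Collegium Budapest.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, *49*, 263–265.

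Łojasiewicz, S. (1963). Une propriété topologique des sous-ensembles analytiques réels. In *Les équations aux dérivées partielles* (pp. 87–89). Paris: CNRS.

Losert, V., & Akin, E. (1983). Dynamics of games and genes: Discrete versus continuous time. *J. Math. Biol.*, *17*, 241–251.

Mertikopoulos, P., & Viossat, Y. (2022). *Survival of dominated strategies under imitation dynamics*. arXiv:2209.08416.

Motzkin, T. S., & Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, *17*, 533–540.

Palis, J., & de Melo, W. (1982). *Geometric theory of dynamical systems*. New York: Springer-Verlag.

Pelillo, M., & Torsello, A. (2006). Payoff-monotonic game dynamics and the maximum clique problem. *Neural Computation*, *18*, 1215–1258.

Powell, M. J. D. (1973). On search directions for minimization algorithms. *Math. Programming*, *4*, 193–201.

Sandholm, W. H. (2001). Potential games with continuous player sets. *J. Econom. Theory*, *97*, 81–108.

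Zino, L., Como, G., & Fagnani, F. (2017). *On imitation dynamics in potential population games*. arXiv:1709.04748.
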